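# The Sample Complexity of a Belief Net Query is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known belief net structure can greatly reduce the amount of data needed to estimate a conditional probability $P(C=c\mid \mathbf E=\mathbf e)$. One would like to read off from the graph how large this saving is. We prove that this is impossible in general, even when the structure is correct and every variable is observed. Suppose that each variable has $r$ values, each table entry is at least $1/(2r)$, and the query has six evidence variables. The empirical frequency then needs on the order of $r^6$ tuples. We show that it is undecidable whether some estimator achieves a smaller exponent, and NP-hard to distinguish exponent $6$ from exponent $5.5$. Both results follow from an exact formula: for every communication network, we construct a structure and a query whose minimax sample exponent is $5$ plus the coding capacity of that network. The estimator that attains this exponent splices together parts of different tuples, and may be of independent interest.

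## 1 Introduction

Suppose a hospital wants the probability of a complication for a patient with a given diagnosis code, procedure code and prescription. Each of these variables has thousands of values, so even a large database may contain no matching record. If the hospital knows some independencies among the recorded variables, it can also learn from records that match the patient only in part. How many records does it need?

Greiner, Schuurmans and O'Brien [GSO02] asked for the best way to estimate one such probability from a known belief net structure and a complete sample. They showed that each of the two standard methods, counting the matching tuples and fitting the whole net, can be exponentially worse than the other. They then proposed graphical rules for choosing an intermediate method.

It is natural to hope that this program ends in a complete rule, since many other properties of a belief net can be read from its graph. This paper shows that it cannot. We consider the task of determining

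- the number of tuples that the *best* estimator needs for a query, given
- a correct structure, and
- complete data over variables with $r$ values each.

We ask only for the exponent of $r$. Our main result (Theorem 4) is that these exponents encode the capacities of arbitrary communication networks. For every network $\mathcal N$ there is a query with six evidence variables whose exponent is exactly
$$5+\operatorname{cap}(\mathcal N),$$
where $\operatorname{cap}(\mathcal N)\in[0,1]$ is the network coding capacity. The empirical frequency has exponent $6$. So the structure yields a polynomial saving precisely when the network cannot carry its messages at full rate. Combined with a theorem of Yashfe on entropy functions [Yas25], this shows that no algorithm can decide whether such a saving exists.

§2 defines sample exponents and capacities. §3 constructs the query and states the formula, and §4 gives the matching lower bound and estimator. §5 derives NP-hardness and undecidability. §6 discusses earlier work. The longer proofs appear in full in the Appendix.

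## 2 Foundations

A *structure* $G$ is a directed acyclic graph whose nodes are variables with values in $[r]=\{0,\dots,r-1\}$, where $r\ge2$. A distribution $P$ on $G$ is specified by a conditional probability table for each node $D$, with an entry $\theta_{d|\mathbf f}$ for each value $d$ of $D$ and each assignment $\mathbf f$ to its parents [Pea88].

No sample size suffices if the evidence can be arbitrarily rare. We therefore consider *balanced* distributions, in which every table entry is at least $1/(2r)$. Sampling the variables in topological order shows that
$$\text{any $\ell$ variables take any given values with probability at least }(2r)^{-\ell}. \tag{1}$$

A *query* specifies a variable $C$ and a set $\mathbf E$ of evidence variables. Its *response* is $q=P(C=0\mid\mathbf E=\mathbf e)$, where we fix $\mathbf e=\mathbf 0$ without loss of generality. An estimator knows $G$, $r$ and the query. It receives independent complete tuples from $P$ and returns $\hat q\in[0,1]$. We place no limit on its running time.

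**Definition 1** *Let $N(r,\epsilon)$ be the least sample size for which some estimator has $\mathrm E|\hat q-q|\le\epsilon$ for every balanced $P$ on $G$. The* sample exponent *of the query is*
$$\omega=\sup_{\epsilon>0}\ \limsup_{r\to\infty}\ \frac{\log N(r,\epsilon)}{\log r}.$$

Mean squared error gives the same exponent. All asymptotic notation refers to $r\to\infty$ with the structure fixed, and is uniform over balanced $P$.

**The standard estimators:** Following [GSO02], $\mathrm{ML}_Q$ returns the frequency of $C=0$ among the tuples that match $\mathbf e$. By (1), it needs $O(r^{|\mathbf E|}/\epsilon^2)$ tuples. Its exponent is exactly $|\mathbf E|$, because under uniform evidence a sample of size $o(r^{|\mathbf E|})$ is unlikely to contain a match. The estimator $\mathrm{ML}_\Theta$ fills each table with observed frequencies and computes the response in the resulting net.

**Our Goal:** We always have $\omega\le|\mathbf E|$. We say that *the structure helps* if $\omega<|\mathbf E|$. We want to know whether this can be determined from the structure and the query.

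The answer involves network coding [ACLY00]. We use a version in which each node emits one symbol, and in which demands may be grouped into alternatives.

**Definition 2** *A* network *$\mathcal N$ is a directed acyclic graph, whose roots are called* sources, *together with $k\ge1$* demands *$(S_j,T_j)$. Each $S_j$ is a source, and a source may be demanded several times. The* terminals *$T_j$ are distinct nodes that have parents but no children. The demands are partitioned into nonempty* groups *$D_1,\dots,D_g$.*

⋆ *In a* code *with alphabet $[r]$ and rate $\rho\in[0,1]$, the sources are independent and uniform on $[M]$, where $M=\lceil r^\rho\rceil$. Every other node computes a symbol in $[r]$ as a function of its parents' symbols.*

⋆ *Demand $j$ is* met *if $T_j=S_j$. The code* succeeds *on an input if every group contains a demand that is met.*

⋆ *The rate $\rho$ is* achievable *if, for some $p>0$ and infinitely many $r$, there is a code of rate $\rho$ that succeeds with probability at least $p$. The* capacity *$\operatorname{cap}(\mathcal N)$ is the supremum of the achievable rates.*

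In an *ordinary* network every group is a singleton, so all demands must be met. Note that we require the success probability only to stay bounded away from zero.

## 3 Turning a Network into a Query

A *block* is a set of root variables. The structure $G_{\mathcal N}$ has four parts.

1. A copy of the graph $\mathcal N$. We write $\mathbf X$ for its variables.
2. Blocks $W_0,\dots,W_g$. The end blocks $W_0$ and $W_g$ have three variables each, and the others have six.
3. For each demand $j\in D_i$, two blocks $Z_j,Z'_j$ of five variables each, and three *relays* (Figure 1):
   - $A_j$, with parents $W_{i-1},Z_j,S_j$;
   - $B_j$, with parents $Z_j,Z'_j,T_j$;
   - $A'_j$, with parents $Z'_j,W_i,S_j$.
4. *Accumulators* $C_2,\dots,C_{3k}$. List the relays as $\mathbf Y=(Y_1,\dots,Y_{3k})$ and write $C_1=Y_1$. The parents of $C_\ell$ are $C_{\ell-1}$ and $Y_\ell$.

```
 W_{i-1}   S_j    Z_j    T_j    Z'_j    S_j    W_i
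       \    |    /   \    |    /    \    |    /
           A_j           B_j           A'_j
```

*Figure 1: The relays of a demand $j\in D_i$. Arcs point downward, and $S_j$ is drawn twice.*

The query has $C=C_{3k}$ and $\mathbf E=W_0\cup W_g$. Thus there are six evidence variables, all of them roots. The construction takes polynomial time, and every added node has at most twelve parents.

The usual asymptotic analysis suggests that this query is easy for every network.

**Observation 3** *For every balanced distribution on $G_{\mathcal N}$, the asymptotic variance of $\mathrm{ML}_\Theta$ on $N$ tuples is $O(r^3)/N$.*

**Proof:** By [GSO02, Theorem 6], $N$ times this variance is at most the sum, over all nodes and all rows $\mathbf f$ of their tables, of
$$\frac1{P(\mathbf f)}\sum_d\frac{\big[P(d,\mathbf f,C=0\mid\mathbf e)-q\,P(d,\mathbf f\mid\mathbf e)\big]^2}{\theta_{d|\mathbf f}}.$$
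The bracket vanishes for an evidence node. For any other node, its absolute value is at most $P(d,\mathbf f\mid\mathbf e)=\theta_{d|\mathbf f}P(\mathbf f\mid\mathbf e)$. So that node contributes at most $\max_{\mathbf f}P(\mathbf f\mid\mathbf e)/P(\mathbf f)$.

For an accumulator this ratio is at most $(2r)^2$, by (1). Every other node has at most three evidence parents, and its remaining parents are jointly independent of the evidence. Its ratio is therefore at most $(2r)^3$. ∎

The true sample requirement is much larger, and it depends on the network.

**Theorem 4** *For every network $\mathcal N$, the sample exponent of the query on $G_{\mathcal N}$ is*
$$\omega=5+\operatorname{cap}(\mathcal N).$$

## 4 Determining the Exponent

Throughout this section, $\mu=\operatorname{cap}(\mathcal N)$.

### 4.1 Good Codes Make the Query Hard

Select one demand from each group. Their relays form a chain from $W_0$ to $W_g$, in which neighbors share a block. Suppose the tables of $\mathbf X$ implement a code of rate $\rho$. When $T_j=S_j$, the relays $A_j$ and $B_j$ both know the pair $(Z_j,S_j)$, which has about $r^{5+\rho}$ possible values. They can use this pair to look up a common random sign. The other neighbors can do likewise.

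Let each relay report the product of its two signs. The product of the reports telescopes, leaving only a secret sign placed at one end, and the response depends on that secret. To discover it, an estimator needs a chain of tuples, each sharing a lookup with the next, that connects the two halves of the evidence. Such chains are unlikely to appear in small samples.

**Lemma 5** *If $\rho$ is achievable, there are $\epsilon,c>0$ such that $N(r,\epsilon)\ge c\,r^{5+\rho}$ for infinitely many $r$.*

Hence $\omega\ge5+\mu$.

### 4.2 An Optimal Estimator

For the upper bound we must handle all balanced tables, whether or not they resemble a code. Fix $\eta>0$ and set
$$\Lambda=r^{\mu+\eta},\qquad N=\lceil r^{5+\mu+2\eta}\rceil,\qquad w_j(s,t)=\frac{P(S_j=s,\,T_j=t)}{P(S_j=s)\,P(T_j=t)}.$$
The ratio $w_j$ measures how much the terminal reveals about its source. The first step is to show that, in a typical tuple, this ratio is small throughout some group. Otherwise the tables could be turned into a code that exceeds the capacity.

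**Lemma 6** *With probability $1-o(1)$ over $\mathbf X$, there is a group $D_i$ such that $w_j(S_j,T_j)\le\Lambda$ for all $j\in D_i$.*

We will cut the structure at that group and simulate its middle relays $B_j$. The table of $B_j$ has $r^{11}$ rows, far too many to learn. However, the rest of the net sees $Z_j$ and $Z'_j$ only through the two symbols $A_j$ and $A'_j$. It suffices to find a table that behaves correctly in relation to such summaries.

Let $\hat f$ be a candidate table for $B_j$, and let $\alpha,\beta:[r]^5\to[r]$. Consider the law of
$$\big(\alpha(Z_j),\ \beta(Z'_j),\ B_j\big)\quad\text{given }T_j=t.$$
Let $\Delta_{\alpha\beta}(t)$ be the total variation distance between this law under the true table and under $\hat f$. In both cases $Z_j$ and $Z'_j$ have their true distributions.

**Lemma 7** *From $N$ tuples one can find a table $\hat f_j$ for $B_j$ such that, with probability $1-o(1)$,*
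$$\max_{\alpha,\beta}\ \sum_tP(T_j=t)\,\Delta_{\alpha\beta}(t)^2=O\!\left(\frac{r^5\log r}{N}\right).$$

Cutting at group $i$ leaves two sides.

- The *left side* $\mathbf L$ consists of $(Z_j,A_j)$ for $j\in D_i$, and all relays of earlier groups.
- The *right side* $\mathbf R$ consists of $(Z'_j,A'_j)$ for $j\in D_i$, and all relays of later groups.

Each side depends on only half of the evidence, so it can be observed in many tuples. We cannot simply pair such tuples, as both sides depend on $\mathbf X$, whose values may never repeat. Instead we impute left sides that pass a family of tests.

Let $\mathcal G_i$ be the set of maps from values of $\mathbf X$ to values of $\mathbf R$ in which each $Z'_j$ is constant and each relay is a function of its one parent in $\mathbf X$. Then
$$|\mathcal G_i|\le r^{5k+3kr}. \tag{2}$$

**Estimation Algorithm (SPLICE):** Take three batches of $N$ tuples, and let $\delta=r^{-1/4}$. If any step cannot be carried out, return $0$.

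*Step 1.* Use the first batch as follows.

- Estimate each $w_j$ by $\hat w_j$, using observed frequencies. Let $J(\mathbf x)$ be the least $i$ such that $\hat w_j(s_j,t_j)\le8\Lambda$ for all $j\in D_i$, or $\infty$ if there is none.
- Fill the accumulator tables with observed frequencies. Let $\hat c(\mathbf y)$ be the resulting value of $P(C=0\mid\mathbf Y=\mathbf y)$.
- Find the tables $\hat f_j$ of Lemma 7.

For each group $i$, define $\psi_i(\mathbf x,\mathbf l,\mathbf r)$ to be $0$ if $J(\mathbf x)\ne i$. Otherwise it is the expectation of $\hat c(\mathbf Y)$ when the relays $B_j$, $j\in D_i$, are drawn independently from the tables $\hat f_j$, and all other values are read from $(\mathbf x,\mathbf l,\mathbf r)$. Perform Steps 2 and 3 for each $i$.

*Step 2.* Take the first $r^2$ tuples of the second batch that have $W_0=\mathbf 0$. For every $\gamma\in\mathcal G_i$, let $\hat m(\gamma)$ be their average value of $\psi_i(\mathbf X,\mathbf L,\gamma(\mathbf X))$.

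*Step 3.* Take the first $r^2$ tuples of the third batch that have $W_g=\mathbf 0$, with values $(\mathbf x_a,\mathbf r_a)$. Looking only at the $\mathbf x_a$ in this batch, choose left sides $\mathbf l_a$ such that
$$\Big|\,r^{-2}\sum_a\psi_i(\mathbf x_a,\mathbf l_a,\gamma(\mathbf x_a))-\hat m(\gamma)\Big|\le2\delta\qquad\text{for all }\gamma\in\mathcal G_i. \tag{3}$$
Set $\hat q_i=r^{-2}\sum_a\psi_i(\mathbf x_a,\mathbf l_a,\mathbf r_a)$.

Finally, return $\hat q=\sum_i\hat q_i$.

**Lemma 8** *SPLICE satisfies $\mathrm E|\hat q-q|=o(1)$, uniformly over balanced distributions on $G_{\mathcal N}$.*

Thus $\omega\le5+\mu+2\eta$ for every $\eta>0$. Together with Lemma 5, this proves Theorem 4.

## 5 Deciding Whether the Structure Helps

We first show that the exponent is hard to approximate, even when each node has few parents.

**Theorem 9** *For structures with at most twelve parents per node and queries with six evidence variables, it is NP-hard to distinguish $\omega=6$ from $\omega=11/2$.*

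**Proof:** Given a 3-CNF formula, form the following network. For each Boolean variable $v$, create two sources, one for each of its literals, and a node $H_v$ with these two parents. For each occurrence of a literal of $v$, create a terminal with parent $H_v$ that demands the source of that literal. The groups are the clauses.

If the formula is satisfiable, let each $H_v$ forward the source of its true literal. This code has rate $1$ and always succeeds.

Otherwise, on each successful input, both literals of some $v$ have a demand that is met. Two fixed terminals recover both sources from the symbol $H_v$ with probability at most $r/M^2$. So the success probability is at most $k^2r/M^2$, and no rate above $1/2$ is achievable. Every rate below $1/2$ is achievable, as $H_v$ can then hold both sources for large $r$.

The capacity is therefore $1$ or $1/2$, and Theorem 4 applies. ∎

A function $h$ on the subsets of $\{1,\dots,n\}$ is *entropic* if there are finite-valued random variables $\xi_1,\dots,\xi_n$ with $h(I)=H(\xi_i:i\in I)$ for all $I$. It is *almost entropic* if it is a limit of entropic functions. We use two known results.

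- The almost entropic functions form a closed convex cone [ZY97]. In particular, the base of the logarithm does not matter.
- No algorithm decides, given $n$ and a function $h$ with nonnegative integer values, whether $h$ is almost entropic [Yas25].

The next lemma adapts a construction of Chan and Grant [CG08]. We prove it in full because our definition of capacity differs from theirs.

**Lemma 10** *Let $h$ be integer-valued and monotone, with $h(\emptyset)=0$ and $h(\{i\})\ge1$ for all $i$. One can compute an ordinary network $\mathcal N_h$ such that $\operatorname{cap}(\mathcal N_h)=1$ iff $h$ is almost entropic.*

**Theorem 11** *No algorithm decides, given a structure and a query with six evidence variables, whether the structure helps. Equivalently, it is undecidable whether $\mathrm{ML}_Q$ has the optimal sample exponent.*

**Proof:** We show that such an algorithm would decide whether an integer-valued $h$ is almost entropic.

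Reject $h$ if it is not monotone or if $h(\emptyset)\ne0$. Suppose $h(\{i\})=0$ for some $i$. Reject unless $h(I\cup\{i\})=h(I)$ for all $I$. In that case delete $i$, which does not change the answer. Repeat, and accept if no indices remain.

Otherwise Lemma 10 applies. By Theorem 4, $h$ is almost entropic iff the query on $G_{\mathcal N_h}$ has $\omega=6$. ∎

We add four comments.

(1) Sample exponents need not be integers. Take an ordinary network in which $b$ sources all feed $a\le b$ intermediate nodes, and each source is demanded by a terminal that reads these $a$ nodes. The counting argument in Theorem 9 gives capacity $a/b$. So every rational number in $(5,6]$ is the exponent of some query.

(2) The rank function of the Vámos matroid satisfies all the Shannon inequalities, but violates the Zhang–Yeung inequality [ZY98, DFZ07]. For the corresponding structure, that non-Shannon inequality shows that SPLICE beats $\mathrm{ML}_Q$ by a power of $r$.

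(3) For fixed $r$ and rational $\epsilon$, the number $N(r,\epsilon)$ is computable, since the existence of an adequate estimator is a first-order statement about finitely many reals. What is undecidable is its growth rate. Consequently, if ZFC is arithmetically sound, there is a particular structure and query for which ZFC neither proves nor refutes that the structure helps. Otherwise a search through all proofs would contradict Theorem 11.

(4) Our results concern growth in $r$. The constants, including the accuracy $\epsilon$ in Lemma 5, depend on the structure and can be exponentially small in its size. Also, the saving in Theorem 11 may be a very small power of $r$, whereas Theorem 9 has a fixed gap of $\sqrt r$.

## 6 Related Results

The problem comes from [GSO02]. Their hardness result concerns finding the largest admissible subgraph for a given sample, and so applies to one family of estimators. Theorems 9 and 11 concern the performance of the best estimator of any kind.

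Much is known when the alphabets are fixed and the sample size tends to infinity. There are closed forms for the variance of a response [VGH01, GSO02]. For interventional means, there are complete graphical criteria for which variables affect the efficiency bound [GPR23]. Robins and Ritov [RR97] argued that such bounds can mislead when the data cannot fill the tables. Observation 3 and Theorem 4 give a sharp instance: the variance formula suggests $r^3$ tuples, while the true exponent lies between $5$ and $6$.

Finite-sample bounds are known for learning an entire belief net [Das97, CDKS17, BCD20] and for learning interventional distributions [BGK+20]. These are stated in terms of parameters such as the in-degree, with lower bounds for particular graphs. For a single quantity, Zeng et al. [ZBHK24] determine, up to logarithmic factors, the minimax rate for a treatment effect with one many-valued covariate. Theorem 11 shows that, for conditional queries, no algorithm can supply such sharp rates for all structures.

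Implication among arbitrary conditional independence statements is undecidable, as is exact solvability of network coding problems [Li23, KY22]. Those results do not directly give ours, since the independencies of a single belief net are decided by d-separation. Ben-David et al. [BHM+19] found a learning problem over the continuum whose learnability is independent of ZFC. Our instances are finite graphs, and each estimation problem has a finite sample space. We know of no earlier undecidability result for the minimax rate of a fully observed graphical model.

Several of our tools are borrowed. The telescoping signs resemble Kilian's randomization of branching programs [Kil88]. Lemma 6 uses Shannon's random coding with threshold decoding [Sha57]. Lemma 7 is a minimum-distance argument in the manner of Yatracos [Yat85], for a distance related to the cut norm [FK99]. Lemma 10 follows [CG08] and the type-class construction of [CY02]. The new ingredients are the structure $G_{\mathcal N}$, the estimator, and the exact correspondence between estimation and coding.

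## 7 Conclusion

### 7.1 Future work

Three questions remain open here. 1. Can the exponent be approximated to any given accuracy, with unlimited computation? By Theorem 4, this would also approximate network coding capacity as defined in §2. 2. Does undecidability persist when the in-degree is bounded? Our construction adds only nodes of bounded in-degree, but the networks of Lemma 10 have no such bound. 3. For which restricted structures, such as polytrees, can the exponent be computed and attained efficiently?

### 7.2 Contributions

We determined the exact minimax sample exponent for a family of belief net queries, by giving a lower bound and an estimator that attains it. These exponents encode the coding capacities of all networks. It follows that the exponent is NP-hard to approximate to within an additive error smaller than $1/4$, and that it is undecidable whether a known, correct structure permits any polynomial improvement over the empirical frequency. Graphical rules can identify many cases in which independencies help, but no computable rule can separate all of these cases from the rest.

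## A Proofs

We often represent a table by writing its node as a function of its parents and an independent *noise* variable.

**Proof of Lemma 5:** Let $\mathcal N$ have $m$ nodes. Fix an $r$ for which a code of rate $\rho$ succeeds with probability at least $p$, and put $K=r^5M\le r^6$. We construct a random balanced distribution on which every estimator fails.

*The network and the blocks.* There are at most $k^g$ ways to select one demand from each group. So for some selection, all selected demands are met with probability at least $p/k^g$. Call these demands and their relays *active*.

Let each node of $\mathbf X$ toss a fair coin. On heads it follows the code, which for a source means drawing uniformly from $[M]$. On tails it draws uniformly from $[r]$. These tables are balanced, and all active demands are met with probability at least $p_0=2^{-m}k^{-g}p$. Let all blocks be uniform.

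Put $b=2g/p_0$. Call a value $t$ *heavy* for $T_j$ if $P(T_j=t)>b/M$. There are at most $M/b$ such values, and $S_j$ takes each with probability at most $1/M$. Let $\mathcal A$ be the event that every active demand is met with a value that is not heavy. Then
$$P(\mathcal A)\ge p_0-g/b=p_0/2.$$

*Keys and signals.* An active relay has one *key* for each of its two parent blocks. For a block $W_i$, the key consists of the block's name and value. For a block $Z_j$ or $Z'_j$, it consists of the block's name, the block's value, and the value of the relay's parent in $\mathbf X$. The keys of blocks other than $W_0,W_g$ are *inner* keys.

Give every inner key an independent uniform label in $\{\pm1\}$. Give the key $(W_0,\mathbf 0)$ an independent uniform label $\tau\in\{\pm1\}$, and give $(W_g,\mathbf 0)$ the label $+1$. All other keys of $W_0$ and $W_g$ have label $0$. The labels are drawn once, and they determine the distribution $P$.

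Let $\chi(0)=1$, $\chi(1)=-1$, and $\chi(y)=0$ for $y\ge2$. Each relay and accumulator has a *signal* $\sigma\in\{-1,0,1\}$, which is a function of its parents.

- An active relay has as its signal the product of the labels of its two keys, except that $B_j$ has signal $0$ when $T_j$ is heavy.
- An inactive relay has signal $1$.
- The accumulator $C_\ell$ has signal $\chi(C_{\ell-1})\chi(Y_\ell)$.

A node with signal $\sigma$ takes the value $y$ with probability
$$\frac1{2r}+\frac{\chi(y)^2+\sigma\chi(y)}4.$$
This is a balanced table, under which $\chi$ has mean $\sigma/2$. Multiplying along the accumulators gives
$$q=\frac1{2r}+\frac14+2^{-6k}\,\mathrm E_P\Big[\prod_{\text{relays}}\sigma\ \Big|\ \mathbf e\Big].$$

Given $\mathbf e$, the product equals $\tau$ on $\mathcal A$, since each inner label that occurs does so twice. Off $\mathcal A$, either the product is $0$ or some inner label occurs exactly once. Averaging over the labels therefore gives
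$$\mathrm E[\tau q]=2^{-6k}P(\mathcal A)\ge3\epsilon,\qquad\text{where }\epsilon=2^{-6k}p_0/6. \tag{4}$$

*What the sample reveals.* Take $N$ tuples. Their *design* consists of their values of $\mathbf X$ and of all blocks, and is independent of the labels. Form a graph on the keys: for each tuple and each active relay with nonzero signal, join the relay's two keys. This graph depends only on the design. Let $\mathcal C$ be the event that it connects $(W_0,\mathbf 0)$ to $(W_g,\mathbf 0)$.

Fix a design outside $\mathcal C$, and negate every label in the component of $(W_0,\mathbf 0)$. This preserves the law of the labels and every relay signal in the sample, but it negates $\tau$. So, given this design, $\tau$ is independent of the sample. For every estimator, it follows that
$$\mathrm E[\tau\hat q]\le\Pr(\mathcal C). \tag{5}$$

Say that a tuple *uses* the inner keys of its active relays, omitting any $B_j$ for which $T_j$ is heavy. A tuple uses at most two keys for each of $3g-1$ blocks. Each of these equals a specified key with probability at most $b/K$. Hence a fresh tuple shares a key with a given tuple with probability at most $12gb/K$. The keys used are independent of $W_0$ and $W_g$.

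On $\mathcal C$, there is a sequence of $\ell\ge1$ distinct tuples in which the first has $W_0=\mathbf 0$, the last has $W_g=\mathbf 0$, and consecutive tuples share a key. If $N\le K/(24gb)$, a union bound gives
$$\Pr(\mathcal C)\le\sum_{\ell\ge1}N^\ell r^{-6}\Big(\frac{12gb}K\Big)^{\ell-1}\le\frac{2N}{r^6}\le\frac{2N}K.$$

Let $c=\min\{\epsilon/2,\ 1/(24gb)\}$. For $N\le cK$, (4) and (5) give
$$\mathrm E|\hat q-q|\ge\mathrm E[\tau(q-\hat q)]\ge2\epsilon.$$
So some choice of labels makes the error exceed $\epsilon$. Neither $c$ nor $\epsilon$ depends on $r$. ∎

**Proof of Lemma 6:** Suppose the claim fails. Then for some $p>0$ and infinitely many $r$, there is a balanced $P$ under which, with probability at least $2p$, every group contains a demand with $w_j>\Lambda$. As $w_j(s,t)\le1/P(S_j=s)\le2r$, this forces $\mu+\eta\le1$. We build a code of rate $\rho=\mu+\eta/2$.

For each source, draw $M$ codewords independently from its marginal under $P$. The children of the source replace its symbol by the corresponding codeword. All other nodes then follow their tables under $P$. The codewords sent and the values computed have the joint law of $\mathbf X$.

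Having computed a value $t$, the terminal $T_j$ outputs instead the index of the unique codeword $s$ of $S_j$ with $w_j(s,t)>\Lambda$. It outputs $0$ if there is no unique such index. This change affects no other node, since terminals have no children.

A codeword that was not sent is independent of $t$. Since $\sum_sP(S_j=s)\,w_j(s,t)=1$, Markov's inequality shows that it passes the threshold with probability at most $1/\Lambda$. So the code succeeds with probability at least $2p-kM/\Lambda$, which is at least $p$ for large $r$.

Some fixed choice of the codewords and the noise does at least as well. Thus $\rho>\mu$ is achievable, a contradiction. ∎

**Proof of Lemma 7:** We drop the index $j$ and work with the law of $(Z,Z',T,B)$. The eleven coordinates of $(Z,Z',T)$ are independent.

Let $d(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ be the squared Hellinger distance. We use the following standard facts. Total variation is at most $d$, and $d^2$ is at most the KL divergence. Applying a map cannot increase $d$. Finally, $d^2$ is subadditive over product distributions.

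For each pair $(\alpha,\beta)$, the *summary* $(\alpha(Z),\beta(Z'),T,B)$ has $r^4$ possible values. By the method of types [CT06, §11.2], its empirical law has KL divergence more than $u$ from its true law with probability at most $(N+1)^{r^4}e^{-Nu}$. There are $r^{2r^5}$ summaries. Take
$$u=\frac{4r^5\ln(N+1)}N.$$
With probability at least $1-(N+1)^{-r^5}$, every summary has its empirical law within Hellinger distance $\sqrt u$ of its true law. Assume this holds.

Choose any law $Q$ for $(Z,Z',T,B)$ under which the eleven coordinates are independent and every summary is within $\sqrt u$ of its empirical law. Such a $Q$ exists, since $P$ qualifies. Let $\hat f$ be the conditional table of $B$ under $Q$, completed arbitrarily on rows of probability zero.

The laws of any summary under $P$ and $Q$ are within $2\sqrt u$. Each of the eleven coordinates occurs in some summary. Hence the two laws of $(Z,Z',T)$ are within $2\sqrt{11u}$.

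Let $P'$ combine the true law of $(Z,Z',T)$ with the table $\hat f$. Then $d(P',Q)\le2\sqrt{11u}$, so the laws of any summary under $P$ and $P'$ are within $9\sqrt u$. These two laws have the same marginal on $T$. Their squared distance is therefore the average over $t$ of the squared distances between their conditional laws. This gives
$$\sum_tP(T=t)\,\Delta_{\alpha\beta}(t)^2\le81u.\qquad∎$$

**Proof of Lemma 8:**

*The first batch.* By (1) and Chernoff bounds, with probability $1-o(1)$, every value of each pair $(S_j,T_j)$ has frequency within a factor $2$ of its probability. Then $\hat w_j$ is within a factor $8$ of $w_j$. So Lemma 6 gives $P(J(\mathbf X)=\infty)=o(1)$, and
$$J(\mathbf x)=i\quad\Longrightarrow\quad w_j(s_j,t_j)\le64\Lambda\ \text{ for all }j\in D_i. \tag{6}$$

Likewise, with probability $1-o(1)$, each accumulator row is observed $\Omega(r^3)$ times, and each of its entries has error $O(\sqrt{\log r/r^3})$. Each row then has total variation error $o(1)$, and so
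$$\max_{\mathbf y}\big|\hat c(\mathbf y)-P(C=0\mid\mathbf Y=\mathbf y)\big|=o(1).$$

Fix a first batch for which these statements and Lemma 7 hold. As $\mathbf X$ is independent of the evidence,
$$q=\sum_iq_i+o(1),\qquad\text{where }q_i=\mathrm E\big[\mathbf 1\{J(\mathbf X)=i\}\,\hat c(\mathbf Y)\mid\mathbf e\big].$$
It remains to show that $\hat q_i=q_i+o(1)$ with probability $1-o(1)$, for each $i$.

*Replacing the middle tables.* Let $\tilde q_i=\mathrm E[\psi_i(\mathbf X,\mathbf L,\mathbf R)\mid\mathbf e]$. This is the value of $q_i$ after the tables of $B_j$, $j\in D_i$, are replaced by $\hat f_j$. Make these replacements one at a time, and consider the one for $j$.

Let $\zeta$ consist of all blocks except $Z_j,Z'_j$, and the noise of all relays except $B_j$. Given $\mathbf e$, the four objects $\zeta,\mathbf X,Z_j,Z'_j$ are independent. Fix $\zeta$ and $\mathbf X$, with $S_j=s$ and $T_j=t$. All relays other than $A_j,B_j,A'_j$ are now fixed, and
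$$A_j=\alpha(Z_j),\qquad A'_j=\beta(Z'_j).$$
The maps $\alpha$ and $\beta$ depend only on $\zeta$ and $s$, and not on $t$ or the rest of $\mathbf X$.

The replacement changes the conditional mean of $\hat c(\mathbf Y)$ by at most $\Delta_{\alpha\beta}(t)$. By (6), its total effect is at most
$$\mathrm E_\zeta\sum_sP(S_j=s)\sum_tP(T_j=t)\,w_j(s,t)\,\mathbf 1\{w_j(s,t)\le64\Lambda\}\,\Delta_{\alpha\beta}(t).$$
For each $s$ we have $\sum_tP(T_j=t)\,w_j(s,t)=1$, and hence
$$\sum_tP(T_j=t)\,w_j(s,t)^2\,\mathbf 1\{w_j(s,t)\le64\Lambda\}\le64\Lambda.$$
By Cauchy–Schwarz and Lemma 7, the effect is
$$O\Big(\sqrt{\Lambda r^5\log r/N}\Big)=O\big(r^{-\eta/2}\sqrt{\log r}\big).$$
There are at most $k$ replacements, so $\tilde q_i=q_i+o(1)$.

*Splicing.* The left side is a function of $\mathbf X$ and of certain blocks and noise variables, which include $W_0$. The right side is a function of $\mathbf X$ and of a disjoint collection of blocks and noise variables, which include $W_g$. This has three consequences.

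- $(\mathbf X,\mathbf L)$ has the same law given $W_0=\mathbf 0$ as given $\mathbf e$.
- $(\mathbf X,\mathbf R)$ has the same law given $W_g=\mathbf 0$ as given $\mathbf e$.
- Given $\mathbf e$, we have $\mathbf R=\Gamma(\mathbf X)$ for a random map $\Gamma\in\mathcal G_i$ that is independent of $(\mathbf X,\mathbf L)$.

Put $m(\gamma)=\mathrm E[\psi_i(\mathbf X,\mathbf L,\gamma(\mathbf X))\mid\mathbf e]$. The third fact gives $\tilde q_i=\mathrm E\,m(\Gamma)$.

Since $N/(2r)^3\ge r^{2+2\eta}/8$, the second and third batches each contain the required $r^2$ tuples with probability $1-o(1)$. By Hoeffding's inequality and (2), we have $|\hat m(\gamma)-m(\gamma)|\le\delta$ for all $\gamma$, except with probability
$$2|\mathcal G_i|\exp(-2r^{3/2})=o(1).$$

The same bound would hold for the averages in (3) if each $\mathbf l_a$ were drawn from $P(\mathbf L\mid\mathbf x_a,\mathbf e)$. So a choice satisfying (3) exists with probability $1-o(1)$. For the choice that SPLICE makes,
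$$\Big|\,r^{-2}\sum_a\psi_i(\mathbf x_a,\mathbf l_a,\gamma(\mathbf x_a))-m(\gamma)\Big|\le3\delta\qquad\text{for all }\gamma\in\mathcal G_i. \tag{7}$$

Now condition on the first two batches and on the $\mathbf x_a$. This fixes the $\mathbf l_a$. We have $\mathbf r_a=\Gamma_a(\mathbf x_a)$, where the $\Gamma_a$ are still independent copies of $\Gamma$. Averaging (7) over $\gamma=\Gamma$ shows that the conditional mean of $\hat q_i$ is within $3\delta$ of $\tilde q_i$. Its conditional variance is at most $r^{-2}$.

Thus $\hat q=q+o(1)$ with probability $1-o(1)$. As both numbers lie in $[0,1]$, the lemma follows. ∎

**Proof of Lemma 10:** Write $h_i=h(\{i\})$ and $h_*=h(\{1,\dots,n\})$. Let $I$ range over the nonempty subsets of $\{1,\dots,n\}$.

A *bundle* is a possibly empty set of nodes. A bundle *reads* another if each of its nodes has all nodes of the other as parents. The network $\mathcal N_h$ has the following bundles.

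| Bundle | Size | Reads |
|---|---|---|
| $F$ | $h_*$ | (sources) |
| $K_i$ | $h_i$ | (sources) |
| $V_i$ | $h_i$ | $F$ |
| $U_I$ | $h(I)$ | $F$ |
| $Q_I$ | $h_*-h(I)$ | $F$ |
| $O_i$ | $h_i$ | $V_i,K_i$ |

Write $V_I=(V_i:i\in I)$. We add three kinds of terminal bundles, each with one terminal for each source demanded.

- **T1.** For each $I$, a bundle reads $V_I,Q_I$ and demands $F$.
- **T2.** For each $i$, a bundle reads $O_i,K_i,Q_{\{i\}}$ and demands $F$.
- **T3.** For each $I$ and $i\in I$, a bundle reads $O_i,U_I$ and demands $K_i$.

$\Longrightarrow$: Suppose the capacity is $1$. Take an achievable $\rho$ close to $1$, and a code with success probability at least $p$. Give the sources the uniform distribution on the successful inputs, and measure entropy in base $r$. Under this distribution all demands are met, and each node has entropy at most $1$.

The successful inputs form at least a fraction $p$ of all inputs. So any $a$ sources have joint entropy at least $a\rho-\log_r(1/p)$. Write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold up to an additive error $O(1-\rho)+o(1)$, where the constant depends only on $h$. Then
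$$H(F)\approx h_*,\qquad H(F,K_i)\approx h_*+h_i,\qquad H(K_i\mid F)\approx h_i.$$

By T1,
$$H(V_I)\ge H(F)-H(Q_I)\gtrsim h(I).$$

By T2,
$$H(O_i,K_i)\ge H(F,K_i)-H(Q_{\{i\}})\gtrsim2h_i.$$
Also $H(V_i,O_i,K_i)=H(V_i,K_i)\le2h_i$. Hence $H(V_i\mid O_i,K_i)\approx0$.

For $i\in I$, T3 now gives
$$H(V_i,K_i\mid U_I)\le H(O_i)+H(K_i\mid O_i,U_I)+H(V_i\mid O_i,K_i)\lesssim h_i.$$
On the other hand, $V_i$ and $U_I$ are functions of $F$, so
$$H(V_i,K_i\mid U_I)\ge H(V_i\mid U_I)+H(K_i\mid F)\gtrsim H(V_i\mid U_I)+h_i.$$
Thus $H(V_i\mid U_I)\approx0$ for all $i\in I$, which gives $H(V_I)\lesssim H(U_I)\le h(I)$.

We have shown that $H(V_I)\approx h(I)$ for every $I$. Letting $r\to\infty$ and then $\rho\to1$ shows that $h$ is almost entropic.

$\Longleftarrow$: Fix $\kappa\in(0,1/2)$. Choose $\xi_1,\dots,\xi_n$ with rational joint probabilities such that $|H(\xi_I)-h(I)|\le\kappa$ for all $I$, where entropy is now in bits.

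Let $\ell$ be a large multiple of the common denominator. Let $\Omega$ be the set of sequences of $\ell$ joint values whose empirical law is exactly that of $(\xi_1,\dots,\xi_n)$. Let $\Omega_I$ be its projection onto the coordinates in $I$. A uniform element of $\Omega$ projects to a uniform element of $\Omega_I$, and [CT06, §11.1]
$$2^{\ell(h(I)-\kappa)-o(\ell)}\le|\Omega_I|\le2^{\ell(h(I)+\kappa)}.$$

Put $r=\lceil2^{\ell(1+\kappa)}\rceil$ and $\rho=(1-2\kappa)/(1+\kappa)$. Then $M=O(2^{\ell(1-2\kappa)})$. Since $h(I)\ge1$, we also have $|\Omega_I|\le r^{h(I)}$.

To each of the $M^{h_*}$ values of $F$, assign independently a uniform element of $\Omega$ and a uniform value of each bundle $Q_I$. Let $V_i$ and $U_I$ carry injective encodings of the projections of that element to $\Omega_{\{i\}}$ and $\Omega_I$. Let $O_i=V_i+K_i$, coordinatewise modulo $r$.

The terminals in T3 can always decode, as $U_I$ determines $V_i$. Those in T2 can recover $V_i$, and so reduce to T1. The terminals in T1 can decode unless another value of $F$ produces the same $(V_I,Q_I)$. The probability of this is at most
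$$\frac{M^{h_*}}{|\Omega_I|\,r^{h_*-h(I)}}\le\frac{M^{h(I)}}{|\Omega_I|}\le2^{-\kappa\ell+o(\ell)}.$$

So, for all large $\ell$, some fixed assignment gives a code that succeeds with probability at least $1/2$. Hence $\rho$ is achievable. Letting $\kappa\to0$ gives $\operatorname{cap}(\mathcal N_h)=1$. ∎
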